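# Optimal Regret Exponents for Online Contextual Influence Maximization With Costly Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online contextual influence maximization with costly observations, a learner repeatedly seeds a network whose unknown influence probabilities are $\theta$-Hölder functions of a $d$-dimensional context, and pays $c$ for each observation that it requests. Sarıtaç, Karakurt and Tekin proved $O(c^{1/3}T^{(2\theta+d)/(3\theta+d)})$ regret over $T$ epochs, under both costly edge-level and costly node-level feedback. We show that the two settings have different optimal exponents. For costly edge-level feedback, we give an algorithm with regret $\tilde O((1+c)^{\theta/(2\theta+d)}T^{(\theta+d)/(2\theta+d)})$, and we prove that this exponent of $T$ is optimal even when observations are free. Without contexts, the regret drops from order $T^{2/3}$ to $\tilde O(\sqrt T)$. The algorithm works on every directed graph, for every context sequence, and with any offline approximation algorithm as a subroutine. Its regret and its computational overhead are polynomial in the size of the network. It buys only enough observations to make the influence spread nearly linear in the remaining unknowns, and then learns from the sizes of the cascades, which are free in this setting. For costly node-level feedback, we show that the minimax regret is $\tilde\Theta(T^{(\theta+d)/(2\theta+d)}+c^{\theta/(3\theta+d)}T^{(2\theta+d)/(3\theta+d)})$ for all $0\le c\le T$.**

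***Index Terms*—Influence maximization, contextual bandits, costly observations, approximation algorithms, minimax regret.**

## I. Introduction

A firm that advertises through a social network has to decide which users to approach first. In the *influence maximization* (IM) problem [3], it chooses $k$ seed nodes so as to maximize the expected number of nodes that they influence. The probabilities with which users influence each other are seldom known, and they change with the product being advertised. They can be learned over repeated campaigns, but not all information has the same price. Sales records show who bought the product, whereas it takes a survey to learn who persuaded whom.

Sarıtaç, Karakurt and Tekin [1] formalized this as the *Online Contextual Influence Maximization Problem with Costly Observations* (OCIMP-CO). Under *costly edge-level feedback*, the final set of influenced nodes is free and each edge outcome costs $c$. Under *costly node-level feedback*, nothing is free and each query about the state of a node costs $c$. For a network with $n$ nodes and $m$ edges, their main result [1, Th. 3] bounds the edge-level regret by a quantity of order
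$$nm^2(1+c)^{1/3}\,T^{\frac{2\theta+d}{3\theta+d}}.$$
They obtain the same order for node-level feedback. They also prove a context-free lower bound of order $c^{1/3}T^{2/3}$ for a learner that must pay for both kinds of feedback.

That lower bound does not cover a learner that uses the free part of the edge-level feedback. A naive way to use it is to regard every seed set as a separate arm, but then the regret and the running time grow as a power of $\binom nk$. The difficulty is to use it while keeping both polynomial in $n$, $m$ and $k$, since the spread is a high-degree polynomial in the influence probabilities.

Our approach rests on the following calculation. With $N$ paid samples per edge, the probabilities are known to accuracy $N^{-1/2}$. Acting on these estimates gives regret of order $cN+T/\sqrt N$, which is at best $c^{1/3}T^{2/3}$. However, the *first-order expansion* of the spread around the estimates is accurate to order $1/N$. What remains to be learned is therefore an almost linear bandit problem in $m$ dimensions, and its rewards are observed for free. The balance becomes $cN+T/N+\sqrt T$, which gives $\sqrt{(1+c)T}$.

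We prove the following results.

- For costly edge-level feedback, we achieve regret
$$\tilde O\Big(nm^{3/2}\sqrt{\min\{k,m\}}\,(1+c)^{\frac{\theta}{2\theta+d}}\,T^{\frac{\theta+d}{2\theta+d}}\Big)$$
with the feedback and the subroutine of [1]. The exponents of $T$ and $c$ are smaller than in [1, Th. 3], or equal in the case of $c$ when $\theta=d=1$, and the polynomial in the network size is no larger. The exponent of $T$ is optimal.
- For costly node-level feedback, we prove upper and lower bounds that match in both $c$ and $T$ up to logarithmic factors. The correct exponent of $c$ is $\theta/(3\theta+d)$.
- If exact optimization is allowed, we move the edge-level observation cost into a lower-order term, while the regret stays polynomial in the network size.

Section II discusses earlier work, and Section III states the problem. Section IV gives the approximation guarantee behind our algorithms. Sections V and VI treat the two feedback settings, Section VII gives the extension, and Section VIII concludes. The proofs are in the appendices.

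## II. Related Work

### A. Influence Maximization

Offline IM is NP-hard, but it admits efficient approximation algorithms [3], [4]. When edge outcomes are free, the online problem has $\tilde O(\sqrt T)$ regret, both without contexts [5], [6] and with linearly parametrized probabilities [7], [8]. Free node-level feedback is studied in [9]–[11]. In that model activation times are revealed together with the influenced nodes, and $\tilde O(\sqrt T)$ regret is again achievable. These methods take detailed feedback in every epoch, which in OCIMP-CO would cost $\Omega(cT)$. For Hölder contexts, the exponent $(2\theta+d)/(3\theta+d)$ was obtained in [2] with free observations and in [1] with costly ones. We know of no later improvement for OCIMP-CO.

### B. Multi-Armed Bandits

When reward information has to be bought, regret of order $c^{1/3}T^{2/3}$ is unavoidable [12]–[14]. When only the total reward of a set is observed, general conversions of offline approximation algorithms give $\tilde O(T^{2/3})$ regret at the offline approximation factor [15], [16]. The linearizations in [16] are taken from offline approximation proofs, whereas ours is an expansion in the unknown parameters. Our edge-level result shows that the two kinds of feedback together give $\tilde O(\sqrt T)$ regret for context-free IM.

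The closest technique is that of Liu and Wang [17], who localize the parameter of a smooth reward model during $\sqrt T$ rounds and then build confidence sets from gradients. They assume growth and local strong convexity conditions under which rewards identify the parameter, and they optimize jointly over actions and parameters. We share the idea of localizing and then linearizing. Here the purchased observations replace the identifiability conditions, and Theorem 1 lets an ordinary approximation algorithm replace the joint optimization.

We also use the self-normalized bound and the potential argument of [18], the projection bound for misspecified regression of [19], and Gaussian perturbations [20] with selection of the best of several samples [21]. The orthogonal expansion in Section IV is standard [22]. Our lower bounds combine the hypercube construction for nonparametric bandits [23] with the accounting of paid observations in [1] and [12]. Table I compares the bounds.

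**TABLE I.** Dependence of the regret on $c$ and $T$, for $1\le c\le T$ and without logarithmic factors

| Feedback | Upper bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Edge-level | $c^{1/3}T^{\frac{2\theta+d}{3\theta+d}}$ | $c^{\frac{\theta}{2\theta+d}}T^{\frac{\theta+d}{2\theta+d}}$ | $T^{\frac{\theta+d}{2\theta+d}}$ |
| Edge-level, context-free | $c^{1/3}T^{2/3}$ | $\sqrt{cT}$ | $\sqrt T$ |
| Node-level | $c^{1/3}T^{\frac{2\theta+d}{3\theta+d}}$ | $c^{\frac{\theta}{3\theta+d}}T^{\frac{2\theta+d}{3\theta+d}}$ | $c^{\frac{\theta}{3\theta+d}}T^{\frac{2\theta+d}{3\theta+d}}$ |

## III. Problem Description

### A. Definition of the Influence

Let $G(V,E)$ be a known simple directed graph with $n$ nodes and $m\ge1$ edges. Let $n_0\le\min\{n,m\}$ be the number of nodes that have a child. Fix $1\le k<n$, and let $\mathcal M$ be the family of $k$-element subsets of $V$. The contexts $x_1,\dots,x_T\in\mathcal X=[0,1]^d$ form an arbitrary fixed sequence. In epoch $t$ the learner sees $x_t$ and selects a seed set $S_t\in\mathcal M$. As in [1], smaller seed sets are also permitted under node-level feedback.

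We use the live-edge description of the independent cascade model [3]. In epoch $t$, edge $e$ has an *outcome* $w_{t,e}\sim\mathrm{Bernoulli}(p_e^{x_t})$, independently across edges and epochs. The edge is *live* if its outcome is 1. An epoch has $n$ time slots. A node is active at the end of slot $s$ if a live path with at most $s-1$ edges leads to it from $S_t$.

For $w\in\{0,1\}^E$, let $g_S(w)\in[0,1]$ be the number of nodes outside $S$ that are reachable from $S$ along live edges, divided by $n$. For $p\in[0,1]^E$, let $\mu(p,S)$ be the mean of $g_S(w)$ when the $w_e$ are independent with means $p_e$. The expected influence spread is $\sigma(x,S):=n\mu(p^x,S)$.

*Assumption 1:* There are $L\ge0$ and $\theta\in(0,1]$ such that $|p_e^x-p_e^{x'}|\le L\|x-x'\|^\theta$ for all $e\in E$ and $x,x'\in\mathcal X$.

Here $\|\cdot\|$ is the Euclidean norm. The case $L=0$ is the context-free problem, and it covers the case $\theta>1$ of [1]. The learner knows $T$, $c$, $\theta$ and $L$. Any upper bound on $L$ will do. In particular, using $\ln T$ in place of an unknown $L$ is valid for all large $T$ and costs only a logarithmic factor.

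### B. Definition of the Reward and the Regret

The two feedback settings are those of [1].

*1) Costly Edge-Level Feedback:* The final set of active nodes is revealed at no charge. The learner may buy the outcome of any edge that leaves an active node, at price $c\ge0$.

*2) Costly Node-Level Feedback:* At the end of any slot, the learner may buy the current state of any node, at price $c\ge0$. Nothing else is revealed.

*Definition 1:* Let $\alpha,\beta\in(0,1]$. An *$(\alpha,\beta)$-approximation algorithm* takes $p\in[0,1]^E$ and returns a set $S\in\mathcal M$ that satisfies $\mu(p,S)\ge\alpha\max_{S'\in\mathcal M}\mu(p,S')$ with probability at least $\beta$.

With $B_t$ the number of observations bought in epoch $t$, the regret is
$$R^\alpha(T):=\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal M}\sigma(x_t,S)-\sigma(x_t,S_t)+cB_t\Big).$$
The $(\alpha,\beta)$-regret of [1] has $\alpha\beta$ in place of $\alpha$, so our upper bounds apply to it as well. They include the case $\alpha=1$ of an exact solver.

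Throughout, we write
$$\kappa:=\min\{k,m\},\qquad \ell:=\lceil10\ln(2nT)\rceil,\qquad \Lambda:=L(2\sqrt d)^\theta\sqrt m,$$
and, for $j\in\{2,3\}$ and $y\ge0$,
$$\rho_j(y):=\max\Big\{(y/T)^{1/j},\ \Lambda^{\frac d{j\theta+d}}(y/T)^{\frac\theta{j\theta+d}}\Big\}.$$
For a positive definite matrix $A$, we put $\|v\|_A:=\sqrt{v^\top Av}$. In the statements and proofs below, $O(\cdot)$ hides only universal constants. The notation $\tilde O(\cdot)$ also hides powers of $\ell$ and factors that depend on $L$, $\theta$ and $d$.

## IV. Approximation Guarantee

The function $\mu(\cdot,S)$ is multilinear. Its partial derivative $\partial_e\mu(p,S)$ is the difference between its values at $p_e=1$ and $p_e=0$, and so lies in $[0,1]$. Hence
$$|\mu(p,S)-\mu(p',S)|\le\sum_{e\in E}|p_e-p'_e|.\tag{1}$$
The analysis in [1] relies on a bound of this type. We need one whose error is quadratic.

Fix an *anchor* $a\in(0,1)^E$. Let $\tau_e:=\sqrt{a_e(1-a_e)}$, and define the *feature vector* $\phi_S\in\mathbb R^E$ by $\phi_{S,e}:=\tau_e\,\partial_e\mu(a,S)$. For $u\in\mathbb R^E$, define the clipped probabilities
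$$P(u)_e:=\min\{1,\max\{0,a_e+\tau_eu_e\}\}.$$

*Theorem 1:* For every anchor $a$, every seed set $S$ and every $u\in\mathbb R^E$, we have $\|\phi_S\|\le1/2$ and
$$\big|\mu(P(u),S)-\mu(a,S)-\langle\phi_S,u\rangle\big|\le\|u\|^2.$$

*Proof:* See Appendix A. ■

The linear term contains the *unclipped* vector $u$. This matters because exploration produces vectors outside $[0,1]^E$, which the approximation algorithm cannot accept. By Theorem 1, clipping them adds only a second-order error. Thus we do not need the influence probabilities to be bounded away from 0 or 1.

## V. Anchored Linearization With Costly Edge-Level Feedback (ALIM-EL)

We call our algorithm *Anchored Linearization for Influence Maximization* (ALIM). It has two positive integer parameters $b$ and $K$ with $bK\le T$, which determine
$$q:=\Big\lfloor\Big(\frac T{bK}\Big)^{1/d}\Big\rfloor,\quad N:=\Big\lceil m\sqrt{K\ell/\kappa}\Big\rceil,\quad\gamma:=164\sqrt{m\ell},\quad\epsilon:=K^{-1/2}.$$

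As in [1], the context set is partitioned into $q^d$ equal cubes, and each cube is handled separately. The epochs whose contexts fall in a given cube are divided into consecutive *runs*. A run consists of a *survey* of $N$ sweeps, followed by $K$ *blocks* of $b$ epochs each. Runs share no data, and the last run of a cube may be cut short by the horizon.

A *sweep* collects one outcome of every edge. The nodes that have children are split into $h=\lceil n_0/k\rceil$ fixed groups of size at most $k$. Each group, padded to size $k$, is seeded for one epoch, and the outcomes of the edges that leave its members are bought.

**Algorithm 1: One run of ALIM-EL.**

1. Perform $N$ sweeps. Let $\hat p_e$ be the mean of the outcomes of edge $e$, and set the anchor $a_e=(N\hat p_e+\ell)/(N+2\ell)$.
2. For each block $j=1,\dots,K$:
   - (a) Set $A_j=NI+\sum_{i<j}\psi_i\psi_i^\top$ and $\hat u_j=A_j^{-1}\sum_{i<j}\psi_i(y_i-\nu_i)$.
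   - (b) Draw $10\ell$ independent standard Gaussian vectors $z\in\mathbb R^E$. For each, form $u=\hat u_j+\gamma A_j^{-1/2}z$ and make $\lceil1/\beta\rceil$ independent calls to the approximation algorithm on $P(u)$. Each output $S$ gives a candidate pair $(u,S)$.
   - (c) Estimate $\mu(P(u),S)$ to within $\epsilon$ for every candidate. Let $(\tilde u_j,S^j)$ have the largest estimate.
   - (d) Compute $\nu_j$ and $\psi_j$ with $|\nu_j-\mu(a,S^j)|\le\epsilon$ and $\|\psi_j-\phi_{S^j}\|\le\epsilon$. Project $\psi_j$ onto the unit ball.
   - (e) Seed $S^j$ for $b$ epochs and buy nothing. Set $y_j=g_{S^j}(w_t)$, where $t$ is the first of these epochs.

The value $y_j$ is read from the free feedback. Steps (c) and (d) use simulated cascades with known probabilities, so they need no observations. They require at most $10\ell\lceil1/\beta\rceil+2m+1$ values of $\mu$, and accuracy $\epsilon/\sqrt m$ for each is enough. By Hoeffding's inequality, $O(mK(\ell+\ln(1/\beta)))$ simulations per value meet all the accuracy requirements of a block with probability at least $1-e^{-\ell}$. The projection cannot increase the error, since $\|\phi_S\|\le1/2$. Apart from the calls to the subroutine, the running time is polynomial in $n$, $d$, $T$ and $1/\beta$.

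### A. Upper Bounds on the Regret

Each upper bound below specifies a number $\rho$ and sets $K=\lfloor\rho^{-2}\rfloor$. If $\rho>1$, the algorithm instead seeds arbitrary sets and buys nothing. Its regret is then at most $nT$, and the bound holds trivially.

*Theorem 2:* Let ALIM-EL use an $(\alpha,\beta)$-approximation algorithm, with
$$b=\Big\lceil\frac{cm+n\lceil n_0/k\rceil}{n\kappa}\Big\rceil,\qquad\rho=\rho_2(b),\qquad K=\lfloor\rho^{-2}\rfloor.$$
Then, for every sequence of contexts,
$$\mathbb E[R^\alpha(T)]=O\Big(nm\sqrt\kappa\,\ell^{3/2}\Big(\sqrt{bT}+\Lambda^{\frac d{2\theta+d}}\,b^{\frac\theta{2\theta+d}}\,T^{\frac{\theta+d}{2\theta+d}}\Big)\Big).$$
In particular, for $0\le c\le T$,
$$\mathbb E[R^\alpha(T)]=\tilde O\Big(nm^{3/2}\sqrt\kappa\,(1+c)^{\frac\theta{2\theta+d}}\,T^{\frac{\theta+d}{2\theta+d}}\Big).$$

*Proof:* See Appendix B. ■

*Remark 1:* We have $m^{3/2}\sqrt\kappa\le m^2$ and $\theta/(2\theta+d)\le1/3$. So, up to logarithmic factors, the better exponent of $T$ comes with no loss in the network size or the cost relative to [1, Th. 3]. For $\theta=d=1$, the time order falls from $T^{3/4}$ to $T^{2/3}$.

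*Corollary 1:* In the context-free problem, ALIM-EL satisfies
$$\mathbb E[R^\alpha(T)]=O\Big(nm\,\ell^{3/2}\sqrt{(k+n/k+cm/n)\,T}\Big).$$

*Proof:* Put $\Lambda=0$ in Theorem 2, and use $\kappa b\le k+\lceil n/k\rceil+cm/n$. ■

Corollary 1 is consistent with the $\Omega(c^{1/3}T^{2/3})$ bound of [1, Th. 4], because that theorem also charges for observing nodes.

### B. Lower Bound on the Regret

The next result shows that the time orders above are optimal. As in [1], the lower bound concerns the regret against the exact optimum. Let $\delta_0:=\min\{L/2,\,2^{-d/2}/12\}$.

*Theorem 3:* Suppose that $G$ has $k+1$ vertex-disjoint edges, and let $c\ge0$ and $L>0$. There is a context sequence such that every learner with costly edge-level feedback has
$$\mathbb E[R^1(T)]\ge\frac{\delta_0}2\,T^{\frac{\theta+d}{2\theta+d}}$$
for some influence probabilities that satisfy Assumption 1. For $L=0$, the statement holds with the bound $\sqrt T/24$.

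*Proof:* See Appendix C. ■

## VI. Anchored Linearization With Costly Node-Level Feedback (ALIM-NL)

ALIM-NL is obtained from Algorithm 1 by two changes.

First, a sweep takes $h=n_0$ epochs. Following [1], each node that has a child is seeded alone, and the states of its children are bought at the end of slot 2. These states equal the outcomes of the corresponding edges, so a sweep still uses $m$ observations.

Second, $y_j$ has to be bought. In the first epoch of block $j$, the learner draws a node uniformly from $V$ and buys its state at the end of slot $n$. It sets $y_j=1$ if the node is active and is not a seed, and $y_j=0$ otherwise. The conditional mean of $y_j$ is $\mu(p^{x_t},S^j)$, as before. The block length now also controls how often this observation is paid for.

*Theorem 4:* Let $b_0=\lceil(cm+nn_0)/(n\kappa)\rceil$ and $\tilde c=2c/(nm\sqrt\kappa)$. Let ALIM-NL use an $(\alpha,\beta)$-approximation algorithm, with
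$$\rho=\max\{\rho_2(b_0),\rho_3(\tilde c)\},\qquad K=\lfloor\rho^{-2}\rfloor,\qquad b=\max\{b_0,\lfloor\tilde c\sqrt K\rfloor\}.$$
Then $\mathbb E[R^\alpha(T)]=O(nm\sqrt\kappa\,\ell^{3/2}\,T\rho)$ for every sequence of contexts. In particular, for $0\le c\le T$,
$$\mathbb E[R^\alpha(T)]=\tilde O\Big(nm^{3/2}\sqrt\kappa\,\Big(T^{\frac{\theta+d}{2\theta+d}}+c^{\frac\theta{3\theta+d}}\,T^{\frac{2\theta+d}{3\theta+d}}\Big)\Big).$$

*Proof:* See Appendix B. ■

*Theorem 5:* Suppose that $G$ has $k+1$ vertex-disjoint edges, and let $0\le c\le T$ and $L>0$. There is a context sequence such that every learner with costly node-level feedback has
$$\mathbb E[R^1(T)]\ge\frac{\delta_0}2\max\Big\{T^{\frac{\theta+d}{2\theta+d}},\ c^{\frac\theta{3\theta+d}}\,T^{\frac{2\theta+d}{3\theta+d}}\Big\}$$
for some influence probabilities that satisfy Assumption 1.

*Proof:* See Appendix C. ■

On every such graph, Theorems 4 and 5 determine the minimax regret as a function of $c$ and $T$, up to logarithmic factors. For fixed $c>0$, the time order in [1] is thus optimal under node-level feedback and suboptimal under edge-level feedback.

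## VII. Extension: Higher-Order Expansions

An expansion of order $r$ tolerates a less accurate anchor, and hence needs a shorter survey. Appendix D defines an edge-level algorithm, ALIM-$r$, that uses such an expansion. It computes spreads exactly and maximizes an index over all of $\mathcal M$, so it does not run in polynomial time. Its regret, however, is polynomial in the network size for each fixed $r$.

*Theorem 6:* Let $r\ge1$ be an integer, and let $\rho=\rho_2(1)$. For every sequence of contexts, ALIM-$r$ satisfies
$$\mathbb E[R^1(T)]=O\Big(nm^r\ell\,T\rho+(c+n)m^2\ell\,T\rho^{\frac{2r}{r+1}}\Big).$$
In the context-free problem, this is $O\big(nm^r\ell\sqrt T+(c+n)m^2\ell\,T^{1/(r+1)}\big)$.

*Proof:* See Appendix D. ■

For $L>0$, the quantity $T\rho$ has the optimal order $T^{(\theta+d)/(2\theta+d)}$. Already for $r=2$, the observation cost appears only in a term of strictly smaller order.

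## VIII. Conclusion

We determined the optimal exponent of the horizon for OCIMP-CO in both feedback settings, and the optimal dependence on the cost under node-level feedback. Under edge-level feedback, a vanishing fraction of paid observations lets an efficient learner attain the same time order as a learner whose observations are free. Our lower bounds do not settle the dependence on $n$, $m$ and $k$. We also do not know whether the cost can be removed from the leading term with polynomially many calls to an approximation algorithm.

## Appendix A: Proof of Theorem 1

For $J\subseteq E$, let $\chi_J(w):=\prod_{e\in J}(w_e-a_e)/\tau_e$ and $u^J:=\prod_{e\in J}u_e$. The functions $\chi_J$ form an orthonormal basis under the product measure with means $a$. Write $g_S=\sum_J\hat g_S(J)\chi_J$. Then $\hat g_S(\emptyset)=\mu(a,S)$, and since $g_S$ takes values in $[0,1]$,
$$\sum_{J\ne\emptyset}\hat g_S(J)^2=\mathrm{Var}_a(g_S)\le\tfrac14.\tag{2}$$

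Suppose that $p\in[0,1]^E$ and $u_e=(p_e-a_e)/\tau_e$. By independence, the mean of $\chi_J$ under $p$ is $u^J$, so $\mu(p,S)=\sum_J\hat g_S(J)u^J$. Differentiating at $u=0$ gives $\phi_{S,e}=\hat g_S(\{e\})$, and hence $\|\phi_S\|\le1/2$.

By the multinomial theorem,
$$\sum_{|J|=j}(u^J)^2\le\|u\|^{2j}/j!.\tag{3}$$
Let $\|u\|^2\le2$ and $r\ge1$. Since $(r+1+i)!\ge2\cdot3^i$, the sum of (3) over $j>r$ is at most $\frac32\|u\|^{2(r+1)}$. Then (2) and the Cauchy–Schwarz inequality give
$$\Big|\mu(p,S)-\sum_{|J|\le r}\hat g_S(J)u^J\Big|\le\tfrac34\|u\|^{r+1}.\tag{4}$$

Now let $u\in\mathbb R^E$ be arbitrary. If $\|u\|^2>2$, the error in the theorem is at most $1+\|u\|/2\le\|u\|^2$. Otherwise, put $u'_e:=(P(u)_e-a_e)/\tau_e$, so that $|u'_e|\le|u_e|$. By (4) with $r=1$,
$$|\mu(P(u),S)-\mu(a,S)-\langle\phi_S,u'\rangle|\le\tfrac34\|u\|^2.$$
Completing the square gives
$$a_e+\tau_eu_e\ge a_e-\sqrt{a_e}\,|u_e|\ge-u_e^2/4.$$
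Symmetrically, $a_e+\tau_eu_e\le1+u_e^2/4$. Thus $\tau_e|u_e-u'_e|\le u_e^2/4$. As $0\le\phi_{S,e}\le\tau_e$, we obtain $|\langle\phi_S,u-u'\rangle|\le\|u\|^2/4$. Adding the two errors proves the theorem. ■

## Appendix B: Proof of Theorems 2 and 4

Assume $\rho\le1$, so that $K\ge1$ and $K\ge\rho^{-2}/2$. By the definition of $\rho_j$, the inequality $K\rho_j(y)^2\le1$ implies that $H=yK^{j/2}$ satisfies
$$H\le T,\qquad\Lambda^2K(H/T)^{2\theta/d}\le1.\tag{5}$$
In Theorem 2, this gives (5) for $H=bK$. The same holds in Theorem 4, because there $bK\le\max\{b_0K,\tilde cK^{3/2}\}$.

We record two consequences. First, a complete run has at least $bK$ epochs, and each cube has at most one incomplete run. The number of runs is therefore at most
$$q^d+T/(bK)\le2T/(bK).\tag{6}$$
Second, $q\ge\frac12(T/(bK))^{1/d}$. So within a cube, each influence probability varies by at most
$$L(\sqrt d/q)^\theta\le\Lambda m^{-1/2}(bK/T)^{\theta/d}\le(mK)^{-1/2}.$$

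The division of the epochs into runs, sweeps and blocks depends only on the context sequence. Fix a run whose survey is completed. Let $\bar p_e$ be the average of the means of the $N$ outcomes bought for edge $e$. This is a deterministic number. By (1), every context $x$ in the cube and every $S$ satisfy
$$|\mu(p^x,S)-\mu(\bar p,S)|\le\sqrt{m/K}.\tag{7}$$
Define $u^*_e:=(\bar p_e-a_e)/\tau_e$, so that $P(u^*)=\bar p$. We first bound the error of the anchor.

*Lemma 1:* For any $N\ge1$, we have $\|u^*\|^2\le100m\ell/N$ with probability at least $1-2me^{-\ell}$.

*Proof:* Fix an edge, drop its index, and put $\delta=\ell/N$. It is enough to show that $(u^*)^2\le100\delta$ with probability at least $1-2e^{-\ell}$. If $N<\ell$, then $a\in[1/3,2/3]$ and $(u^*)^2\le9/2$. So assume $N\ge\ell$.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. By [24, Th. 1], the average $\hat p$ of $N$ independent $[0,1]$-valued variables with average mean $\bar p$ satisfies $\Pr(\hat p\ge y)\le e^{-N\mathrm{kl}(y,\bar p)}$ for $y\ge\bar p$, and symmetrically for $y\le\bar p$. Thus $\mathrm{kl}(\hat p,\bar p)\le\delta$ with probability at least $1-2e^{-\ell}$.

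On this event, suppose by symmetry that $\hat p\le1/2$. Then $\max\{\hat p,\delta/3\}\le a\le1/2$ and $a-\hat p\le\delta$. The inequality $\mathrm{kl}(y,y')\ge(y-y')^2/(2\max\{y,y'\})$ gives
$$(\bar p-\hat p)^2\le2\delta(\hat p+|\bar p-\hat p|),$$
and so $|\bar p-\hat p|\le\sqrt{2\hat p\delta}+2\delta$. Therefore
$$|\bar p-a|\le\sqrt{2a\delta}+3\delta\le(\sqrt2+3\sqrt3)\sqrt{a\delta}\le7\sqrt{a\delta}.$$
Since $\tau^2\ge a/2$, we get $(u^*)^2\le98\delta$. ■

The next lemma collects the standard facts on ridge regression that we need [18], [19].

*Lemma 2:* Let $K\le T$ and $\lambda\ge1$, and let $(\mathcal F_j)$ be a filtration. For at most $K$ indices $j=1,2,\dots$, let $\psi_j\in\mathbb R^D$ and $\nu_j\in\mathbb R$ be $\mathcal F_j$-measurable with $\|\psi_j\|\le1$, and let $y_j\in[0,1]$ be $\mathcal F_{j+1}$-measurable. Put
$$A_j=\lambda I+\sum_{i<j}\psi_i\psi_i^\top,\qquad\hat v_j=A_j^{-1}\sum_{i<j}\psi_i(y_i-\nu_i).$$

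(i) We always have $\sum_j\|\psi_j\|_{A_j^{-1}}\le\sqrt{2DK\ell}$.

(ii) With probability at least $1-e^{-\ell}$, the following holds. If $v$ and $\xi$ satisfy $|\mathbb E[y_i|\mathcal F_i]-\nu_i-\langle\psi_i,v\rangle|\le\xi$ for all $i$, then for all $j$,
$$\|\hat v_j-v\|_{A_j}\le\sqrt{D\ell}+\sqrt\lambda\,\|v\|+\xi\sqrt K.$$

*Proof:* The eigenvalues of $A_j$ are at most $\lambda+K$, so $\ln(\det A_j/\lambda^D)\le D\ln(1+K)\le D\ell$. Also, $\det A_{j+1}=(1+\|\psi_j\|^2_{A_j^{-1}})\det A_j$. Using $y\le2\ln(1+y)$ on $[0,1]$, we get $\sum_j\|\psi_j\|_{A_j^{-1}}^2\le2D\ell$. The Cauchy–Schwarz inequality gives (i).

Let $\zeta_i=y_i-\mathbb E[y_i|\mathcal F_i]$, which is conditionally $\frac12$-sub-Gaussian. For such noise, [18, Th. 1] states that with probability at least $1-e^{-\ell}$, for all $j$,
$$\Big\|\sum_{i<j}\psi_i\zeta_i\Big\|^2_{A_j^{-1}}\le\frac14\ln\frac{\det A_j}{\lambda^D}+\frac\ell2.$$
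The right side is at most $D\ell$. With $\xi_i=\mathbb E[y_i|\mathcal F_i]-\nu_i-\langle\psi_i,v\rangle$, we have
$$A_j(\hat v_j-v)=\sum_{i<j}\psi_i\zeta_i-\lambda v+\sum_{i<j}\psi_i\xi_i.$$
The second term has $A_j^{-1}$-norm at most $\sqrt\lambda\|v\|$. If $\Psi$ is the matrix with rows $\psi_i^\top$, $i<j$, then $\Psi A_j^{-1}\Psi^\top\preceq I$. Hence the third term has $A_j^{-1}$-norm at most $\xi\sqrt K$. This proves (ii). ■

We can now bound the regret incurred in the blocks.

*Lemma 3:* Excluding observation costs, the expected regret in the blocks of one run is $O(nbm\sqrt{\kappa K}\,\ell^{3/2})$.

*Proof:* Let $\bar S$ maximize $\mu(\bar p,\cdot)$ over $\mathcal M$. Let $\mathcal F_j$ contain the history of the run up to and including step (d) of block $j$. Consider the following events.

- **(E1)** The conclusions of Lemma 1 and of Lemma 2(ii), with $D=m$ and $\lambda=N$, hold.
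- **(E2)** All estimates in steps (c) and (d) have the required accuracy.
- **(E3)** In every block $j$, every Gaussian vector $z$ satisfies $\|z\|^2\le2m\ell$, and $|\langle\phi_S,A_j^{-1/2}z\rangle|\le2\sqrt{k\ell}\,\|\phi_S\|_{A_j^{-1}}$ for all $S\in\mathcal M$.
- **(E4)** In every block $j$, some $z$ satisfies $\langle\phi_{\bar S},A_j^{-1/2}z\rangle\ge\|\phi_{\bar S}\|_{A_j^{-1}}$, and one of the calls made for this $z$ returns an $\alpha$-approximate solution.

The Gaussian vectors of block $j$ are independent of $a$ and $A_j$. By the Gaussian tail bound, a given vector violates (E3) with probability at most $2me^{-\ell}+2n^ke^{-2k\ell}\le(2m+2)e^{-\ell}$. A given vector meets both requirements of (E4) with probability at least
$$\Pr(\mathcal N(0,1)\ge1)\,(1-e^{-1})>0.1.$$
So (E4) fails in a given block with probability at most $0.9^{10\ell}\le e^{-\ell}$. Altogether, one of (E1)–(E4) fails with probability at most $45mK\ell e^{-\ell}\le1/T$. This contributes at most $nbK/T\le n$ to the expected regret. From now on, assume that all four events hold.

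*Confidence set.* If $t$ is the first epoch of block $j$, then $\mathbb E[y_j|\mathcal F_j]=\mu(p^{x_t},S^j)$ in both feedback settings. Since $N\ge\sqrt{mK\ell}$, Lemma 1 gives $\|u^*\|^2\le100\sqrt{m\ell/K}$. By (7), Theorem 1 and (E2),
$$|\mathbb E[y_j|\mathcal F_j]-\nu_j-\langle\psi_j,u^*\rangle|\le\sqrt{m/K}+\|u^*\|^2+\epsilon+\epsilon\|u^*\|\le153\sqrt{m\ell/K},$$
where we used $\epsilon\|u^*\|\le(\epsilon+\|u^*\|^2)/2$. Lemma 2(ii) now gives
$$\|\hat u_j-u^*\|_{A_j}\le(1+10+153)\sqrt{m\ell}=\gamma.\tag{8}$$

*Linearization error.* We have $A_j\succeq NI$ and $\|u^*\|\le\gamma/\sqrt N$. By (8) and (E3), every vector $u$ formed in step (b) has norm at most $(2+\sqrt{2m\ell})\gamma/\sqrt N$. Thus $\|u\|^2$ and $\|u^*\|^2$ are both at most
$$\omega:=16\gamma^2m\ell/N=O\big(m\ell^{3/2}\sqrt{\kappa/K}\big).$$
Applying Theorem 1 to $u$ and to $u^*$, we obtain for all such $u$ and all $S$
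$$\big|\mu(P(u),S)-\mu(\bar p,S)-\langle\phi_S,u-u^*\rangle\big|\le2\omega.\tag{9}$$

*Optimism.* Let $u$ be formed from the vector $z$ in (E4). By (8),
$$\langle\phi_{\bar S},u-u^*\rangle\ge\big(\gamma-\|\hat u_j-u^*\|_{A_j}\big)\|\phi_{\bar S}\|_{A_j^{-1}}\ge0.$$
Hence (9) gives $\mu(P(u),\bar S)\ge\mu(\bar p,\bar S)-2\omega$. The successful call in (E4) yields a candidate whose value is at least $\alpha\mu(P(u),\bar S)$. By the selection rule and (E2),
$$\mu(P(\tilde u_j),S^j)\ge\alpha\mu(\bar p,\bar S)-2\omega-2\epsilon.\tag{10}$$

*True value of the selected set.* The two bounds in (E3) imply $|\langle\phi_S,A_j^{-1/2}z\rangle|\le2\sqrt{\kappa\ell}\,\|\phi_S\|_{A_j^{-1}}$ for all $S\in\mathcal M$. Together with (8), (9) and (E2), this gives
$$\mu(P(\tilde u_j),S^j)-\mu(\bar p,S^j)\le2\omega+3\gamma\sqrt{\kappa\ell}\,\big(\|\psi_j\|_{A_j^{-1}}+\epsilon\big).\tag{11}$$

By (7), (10) and (11), every epoch $t$ of block $j$ satisfies
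$$\alpha\max_{S\in\mathcal M}\mu(p^{x_t},S)-\mu(p^{x_t},S^j)\le2\sqrt{m/K}+4\omega+2\epsilon+3\gamma\sqrt{\kappa\ell}\,\big(\|\psi_j\|_{A_j^{-1}}+\epsilon\big).$$
By Lemma 2(i), the right sides sum over $j$ to $O(m\sqrt{\kappa K}\,\ell^{3/2})$. Multiplying by $nb$ proves the lemma. ■

It remains to account for the surveys and the purchases. A sweep contributes at most $cm+nh$ to the regret, including its observation cost. In both theorems $cm+nh\le n\kappa b$. So a survey, whether complete or not, contributes at most
$$n\kappa bN\le2nbm\sqrt{\kappa K\ell}.$$
ALIM-NL also pays at most $cK$ in the blocks of a run. Since $b\ge\tilde c\sqrt K/2$, this is at most $nbm\sqrt{\kappa K}$. With Lemma 3 and (6), we conclude that
$$\mathbb E[R^\alpha(T)]=O\big(nm\sqrt\kappa\,\ell^{3/2}\,T/\sqrt K\big)=O\big(nm\sqrt\kappa\,\ell^{3/2}\,T\rho\big).$$
This is the first statement of each theorem.

For the second statements, let $c\le T$. Both the $b$ of Theorem 2 and the $b_0$ of Theorem 4 are at most $2(1+c)m$, and $\tilde c\le2c$. Since $\Lambda$ is proportional to $\sqrt m$, we have
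$$\rho_2(2(1+c)m)=\tilde O\Big(\sqrt m\,\big(\tfrac{1+c}T\big)^{\frac\theta{2\theta+d}}\Big),\qquad\rho_3(2c)=\tilde O\Big(\sqrt m\,\big(\tfrac cT\big)^{\frac\theta{3\theta+d}}\Big).$$
The first estimate completes Theorem 2. For Theorem 4, use in addition
$$\big(\tfrac{1+c}T\big)^{\frac\theta{2\theta+d}}\le T^{-\frac\theta{2\theta+d}}+\big(\tfrac cT\big)^{\frac\theta{3\theta+d}}.\qquad■$$

## Appendix C: Proof of Theorems 3 and 5

*First Step: The Instances*

Let $L>0$. For Theorem 3, put $Q=T^{1/(2\theta+d)}$. For Theorem 5, put
$$Q=\min\{T^{1/(2\theta+d)},(T/c)^{1/(3\theta+d)}\},$$
where $T/0=\infty$. In both cases $1\le Q^d\le T$. Let $\Delta=\delta_0Q^{-\theta}\le1/12$. We must show that the expected regret is at least $\Delta T/2$ on some instance.

Let $x^{(1)},\dots,x^{(M)}$ be the $M=\lfloor Q\rfloor^d$ points of a grid in $\mathcal X$ with spacing $1/\lfloor Q\rfloor$. The contexts cycle through these points. Point $i$ then occurs $T_i\le2T/M\le2^{d+1}TQ^{-d}$ times.

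For $s\in\{-1,1\}^M$, define
$$f_s(x):=\min\Big\{\Delta,\ \min_i\big(s_i\Delta+L\|x-x^{(i)}\|^\theta\big)\Big\}.$$
This function takes values in $[-\Delta,\Delta]$ and is $\theta$-Hölder with constant $L$. Since $2\Delta\le L\lfloor Q\rfloor^{-\theta}$, it satisfies $f_s(x^{(i)})=s_i\Delta$.

In instance $s$, two of the $k+1$ disjoint edges have probabilities $\frac12+f_s(x)$ and $\frac12-f_s(x)$. The other $k-1$ have probability 1, and all remaining edges have probability 0. At $x^{(i)}$, the unique optimal seed set consists of the tails of the $k-1$ sure edges and the tail of the better uncertain edge. Any other set of at most $k$ nodes misses one of these tails, and so loses at least $2\Delta$.

Let $R_i(s)\ge0$ be the expected regret on instance $s$, including observation costs, in the epochs with context $x^{(i)}$.

*Second Step: The Information Available to the Learner*

Under edge-level feedback, call every epoch *informative*. Under node-level feedback, call epoch $t$ informative if $B_t\ge1$. Let $I_i(s)$ be the expected number of informative epochs with context $x^{(i)}$ on instance $s$.

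Consider the record that consists of the learner's internal randomness and the vectors $w_t$ of all informative epochs. Let $\mathbb P_s$ be its law. The record before epoch $t$ determines $S_t$. It also determines whether $t$ is informative, because a node-level learner sees nothing of $w_t$ before its first purchase.

Let $s'$ differ from $s$ only in coordinate $i$. The chain rule and the inequality $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ give
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le\frac{8\Delta^2}{1/4-\Delta^2}\,I_i(s)\le33\Delta^2I_i(s).$$

*Third Step: A Bound for Each Pair of Instances*

We claim that
$$R_i(s)+R_i(s')\ge\Delta T_i.\tag{12}$$
Put $I_0=1/(66\Delta^2)$. The choice of $\delta_0$ ensures that $I_0\ge2^{d+1}Q^{2\theta}$.

Suppose that $I_i(s)\le I_0$. By Pinsker's inequality, $\mathbb P_s$ and $\mathbb P_{s'}$ are within total variation distance $1/2$. Let $F\in[0,1]$ be the fraction of the epochs at $x^{(i)}$ in which the learner selects the set that is optimal under $s$. This set is not optimal under $s'$. Hence
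$$R_i(s)+R_i(s')\ge2\Delta T_i\big(1-\mathbb E_s[F]+\mathbb E_{s'}[F]\big)\ge\Delta T_i.$$

Suppose instead that $I_i(s)>I_0$. This is impossible if $Q=T^{1/(2\theta+d)}$, because then $I_i(s)\le T_i\le2^{d+1}Q^{2\theta}\le I_0$. So the feedback is node-level and $T=cQ^{3\theta+d}$. Every informative epoch costs at least $c$, and therefore
$$R_i(s)\ge cI_0\ge2^{d+1}cQ^{2\theta}=2^{d+1}TQ^{-d-\theta}\ge\Delta T_i.$$
This proves (12).

*Fourth Step: Averaging*

Average (12) over $s$ and sum over $i$. The mean of the expected regret over the $2^M$ instances is at least $\Delta T/2$, as required.

For $L=0$ in Theorem 3, use one context, the constant functions $f_s=s\Delta$ with $s=\pm1$, and $\Delta=1/(12\sqrt T)$. Then $T\le I_0$, so the first case of the third step applies and gives the bound $\sqrt T/24$. ■

## Appendix D: Proof of Theorem 6

Assume $\rho\le1$. ALIM-$r$ uses the cubes, runs, sweeps and anchor of ALIM-EL, with
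$$b=1,\qquad K=\lfloor\rho^{-2}\rfloor,\qquad N=\lceil100m\ell K^{1/(r+1)}\rceil.$$
Thus (5)–(7) continue to hold. In the notation of Appendix A, let $\Phi_S:=(\hat g_S(J))_{1\le|J|\le r}$. The dimension $D$ of this vector satisfies $m\le D\le m^r$, and $\|\Phi_S\|\le1/2$ by (2).

The algorithm forms $A_j$ and $\hat v_j$ as in Lemma 2, with $\lambda=1$, $\psi_j=\Phi_{S^j}$, $\nu_j=\mu(a,S^j)$ and the free observation $y_j$. In block $j$ it selects
$$S^j\in\arg\max_{S\in\mathcal M}\Big(\mu(a,S)+\langle\Phi_S,\hat v_j\rangle+5\sqrt{D\ell}\,\|\Phi_S\|_{A_j^{-1}}\Big).$$

Fix a run whose survey is completed. The conclusions of Lemma 1 and Lemma 2(ii) fail with probability at most $1/T$, which contributes at most $n$ to its expected regret. Suppose that they hold. Then $\|u^*\|^2\le K^{-1/(r+1)}\le1$. By (3), the vector $v:=((u^*)^J)_{1\le|J|\le r}$ has $\|v\|^2\le e-1$. By (4) and (7), every context $x$ in the cube and every $S$ satisfy
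$$|\mu(p^x,S)-\mu(a,S)-\langle\Phi_S,v\rangle|\le\xi:=(\sqrt m+1)/\sqrt K.$$
Lemma 2(ii) gives
$$\|\hat v_j-v\|_{A_j}\le\sqrt{D\ell}+\sqrt{e-1}+\sqrt m+1\le5\sqrt{D\ell}.$$

The index of a set $S$ therefore exceeds $\mu(a,S)+\langle\Phi_S,v\rangle$ by an amount between $0$ and $10\sqrt{D\ell}\,\|\Phi_S\|_{A_j^{-1}}$. It follows that the regret in block $j$ is at most
$$n\big(2\xi+10\sqrt{D\ell}\,\|\psi_j\|_{A_j^{-1}}\big).$$
By Lemma 2(i), these terms sum to $O(nD\ell\sqrt K)$.

The survey of any run contributes at most $(cm+nh)N=O((c+n)m^2\ell K^{1/(r+1)})$. There are at most $2T/K$ runs, and $K\ge\rho^{-2}/2$. Summing over the runs proves the theorem. ■
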